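# Sampling Noise Replaces Damping: Scaled Gradient Descent for Tensors of Arbitrary Multi-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled gradient descent (ScaledGD) estimates a low-tubal-rank tensor by preconditioning each factor with the inverse Gram tensor of the other. When the transformed slices of the target have different ranks, these inverses cannot both exist at a solution, even if the tubal rank is known. The usual remedy is to damp them. This paper asks whether the undamped update can converge anyway. With a fixed measurement operator, we show that no restricted isometry constant, however small, keeps the iterates bounded. With small batches of fresh Gaussian measurements, the update damps itself: every singular value of the new iterate is bounded below by a multiple of the previous error. Consequently, from a spectral initialization it converges linearly for every multi-rank, even with an overspecified tubal rank. If the nonzero singular values within each slice are separated, it also converges from any nondegenerate initialization. For fixed tubal rank and separation, the number of measurements is then nearly linear in the number of parameters and independent of the condition number.

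## 1 Introduction

Videos, hyperspectral images and other multiway data often become low-rank after a transform along one mode. A basic task is to estimate such a tensor $\mathcal X_\star\in\mathbb R^{n_1\times n_2\times n_3}$ from linear measurements
$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle,\qquad i=1,2,\dots,$$
using far fewer measurements than entries.

### 1.1 Low-rank Tensor Estimation with Nonuniform Multi-rank

In the t-SVD framework, the $k$-th transformed slice of $\mathcal X_\star$ has some rank $r_k$, and the tubal rank is $r_\star=\max_kr_k$. Extending the matrix method of Tong et al. (2021), Wu (2025) writes $\mathcal X_t=\mathcal L_t*\mathcal R_t^H$ with factors of width $r$ and iterates
$$
\begin{aligned}
\mathcal L_{t+1}&=\mathcal L_t-\eta\,\mathcal G_t*\mathcal R_t*(\mathcal R_t^H*\mathcal R_t)^{-1},\\
\mathcal R_{t+1}&=\mathcal R_t-\eta\,\mathcal G_t^H*\mathcal L_t*(\mathcal L_t^H*\mathcal L_t)^{-1},
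\end{aligned}\tag{1}
$$
where $\mathcal G_t$ is the gradient of the least-squares loss at $\mathcal X_t$.

The guarantees in that paper are stated for a general multi-rank $(r_1,\dots,r_{n_3})$. However, if $r_k<r$ for even one $k$, then at every solution one of the two Gram tensors in (1) is singular. This leads to our question:

*Can the update (1), left as it is, converge to a tensor at which its own preconditioners do not exist?*

### 1.2 Main Contributions

The answer depends on how the gradient is computed. Let $n=n_1\vee n_2$, let $s_r=\sum_kr_k$, and let $\kappa$ be the condition number.

- *Fixed operator.* Under an arbitrarily small restricted isometry constant, the first step from the spectral initialization can produce an arbitrarily large error. There are also unbounded trajectories that start arbitrarily close to $\mathcal X_\star$ (Theorem 1).
- *Self-damping.* If each step uses $m\lesssim n$ fresh Gaussian measurements, then all $r$ singular values of every slice of $\mathcal X_{t+1}$ are at least of order $\eta\sqrt{n/m}\,\|\mathcal X_t-\mathcal X_\star\|_F$. This holds wherever $\mathcal X_t$ is (Theorem 2).
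- *Spectral initialization.* For every multi-rank and every $r_\star\le r\lesssim n$, accuracy $\epsilon$ takes $O(ns_r\kappa^2)+\widetilde O(nrn_3\log(1/\epsilon))$ measurements, provided $rn_3\lesssim n^2$ (Theorem 3).
- *Arbitrary initialization.* Suppose that the nonzero singular values within each slice have relative gaps at least $g$. For large $n$, a total of $\mathrm{poly}(r_\star/g)\cdot\widetilde O(nrn_3\log(1/\epsilon))$ measurements suffices, with no dependence on $\kappa$ (Theorem 4).

To our knowledge, these are the first convergence guarantees for the undamped update (1) in overparameterized regression, for matrices as well as tensors. They require fresh measurements, and Theorem 1 shows that a restricted isometry assumption alone cannot replace them.

### 1.3 Related Work

**Scaled methods for low-rank matrix recovery.** For a correctly specified rank, ScaledGD was analyzed by Tong et al. (2021), and Li and Huang (2026) made its sample size linear in the rank. For an overspecified rank, Zhang et al. (2021) damp the preconditioner in proportion to the error, and Zhang et al. (2023) add perturbations to obtain global convergence. Xu et al. (2023) use fixed damping and a small random initialization for positive semidefinite targets. They need $nr_\star^2\,\mathrm{poly}(\kappa)$ measurements. Their bound does not involve $r$ or $g$, whereas Theorem 4 does not involve $\kappa$.

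**Stochastic variants.** The closest work is ScaledSGD (Zhang, Chiu and Zhang, 2022), of which our Algorithm 1 is a two-factor minibatch version. For symmetric matrix completion with the exact rank, they prove local linear convergence. They report that it stays fast in experiments with an overspecified rank and from random initializations, and they suggest adding damping to obtain a proof in the overspecified case. We prove both observations for Gaussian regression, the second under a gap condition, without damping.

**Nonuniform multi-rank under the t-SVD.** Liu et al. (2025) point out that unequal slice ranks cause overparameterization, and observe numerically that (1) then diverges. They prove local convergence of an alternating method with damping and rebalancing. Agyei-Kodie et al. (2026) show that unequal ranks create quartically flat directions in the factored loss. Methods that avoid factorization, such as nuclear norm minimization (Lu et al., 2018), already have $\kappa$-free sample sizes, but they need repeated t-SVDs.

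### 1.4 Paper Organization

Section 2 fixes notation and Section 3 states the theorems. Section 4 reduces the convergence theorems to seven lemmas, and Section 5 lists open problems. The appendices contain the remaining proofs.

## 2 Notations and Preliminaries

**Notations.** Let $\underline n=n_1\wedge n_2$. The constants $c,C>0$ depend only on the aspect ratio $n/\underline n$ and may change between lines. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the spectral, Frobenius and Schatten norms, and $A^\dagger$ for the pseudoinverse. For a random vector or matrix, $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$.

**The t-product.** Let $\Phi\in\mathbb C^{n_3\times n_3}$ be unitary, with its set of rows closed under complex conjugation. This covers the normalized discrete Fourier transform (DFT) and all real orthogonal transforms. Put $\iota_k=1$ if the $k$-th row is real and $\iota_k=0$ otherwise, and let $n_{\mathbb R}=\sum_k\iota_k$. For the DFT, $n_{\mathbb R}\le2$.

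For a real tensor $\mathcal A$, let $\bar A^{(k)}$ be the $k$-th frontal slice of $\mathcal A\times_3\Phi$, and let $\bar A$ be the block diagonal matrix of these slices. The t-product, conjugate transpose and inverse act on each slice as the corresponding matrix operations (Kernfeld et al., 2015). We have $\|\mathcal A\|_F=\|\bar A\|_F$, and we set $\|\mathcal A\|=\|\bar A\|$ and $\|\mathcal A\|_p=\|\bar A\|_p$. Below, "slice" always means transformed slice.

If $\mathcal W$ has i.i.d. $N(0,1)$ entries, then $\bar W^{(k)}$ is a standard real Gaussian matrix when $\iota_k=1$. Otherwise it is a standard complex Gaussian matrix, because the $k$-th row of $\Phi$ is orthogonal to its conjugate.

## 3 Main Results

### 3.1 Models and Assumptions

Let $\mathcal X_\star\ne0$, and let $\sigma^{(k)}_1\ge\dots\ge\sigma^{(k)}_{r_k}>0$ be the nonzero singular values of its $k$-th slice. Let $\sigma_{\min}$ be the smallest of all these values, and put $\kappa=\|\mathcal X_\star\|/\sigma_{\min}$. The width $r$ is at least $r_\star$. A pair of factors is *nondegenerate* if all their slices have full column rank.

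> **Algorithm 1 (ScaledGD with fresh batches).**
> **Input:** nondegenerate $\mathcal L_0,\mathcal R_0$, step size $\eta$, batch size $m$, number of steps $T$.
> **For** $t=0,\dots,T-1$: take $m$ new measurements whose tensors $\mathcal A_i$ have i.i.d. $N(0,1)$ entries, and apply (1) with
> $$\mathcal G_t=\frac1m\sum_{i=1}^m\big(\langle\mathcal A_i,\mathcal X_t\rangle-y_i\big)\mathcal A_i .$$
> **Output:** $\mathcal X_T=\mathcal L_T*\mathcal R_T^H$.

We fix a failure probability $\delta\in(0,1/2)$ and put $\Lambda=\log(nn_3T/\delta)$. Our standing assumption is
$$C\Lambda\le m\le cn,\qquad r\le cn.\tag{2}$$

### 3.2 Tensor Regression with a Fixed Operator

First consider (1) with $\mathcal G_t=\mathscr A^*\mathscr A(\mathcal X_t-\mathcal X_\star)$ for a fixed linear map $\mathscr A$. Its spectral initialization is the top-$r$ t-SVD of $\mathscr A^*\mathscr A(\mathcal X_\star)$.

**Theorem 1.** *Let $n_3=3$, let $\Phi$ be real, and let $r=1$. Let $\mathcal X_\star$ have slices $e_1e_1^T,0,0$. For every $\eta,\delta_0\in(0,1)$, each of the following occurs for some $\mathscr A$ with $\|\mathscr A^*\mathscr A-I\|\le\delta_0$.*

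*(a) From the spectral initialization, $\|\mathcal X_1-\mathcal X_\star\|_F$ exceeds any prescribed number.*

*(b) Every neighborhood of $\mathcal X_\star$ contains a point $\mathcal X_0$ whose iterates are all well defined and satisfy $\sup_t\|\mathcal X_t\|_F=\infty$.*

Here $r=r_\star=s_r=\kappa=1$, and the restricted isometry property holds at every rank. Thus Theorem 4 of Wu (2025) does not hold for general multi-rank. Its proof inverts the singular value tensor of $\mathcal X_\star$, which requires $r_k=r$ for all $k$.

### 3.3 Self-damping

**Theorem 2.** *Assume (2). For any $\eta>0$ and any nondegenerate initialization, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\min_k\sigma_r\big(\bar X_{t+1}^{(k)}\big)\ge\frac\eta2\sqrt{\frac{\underline n}{m}}\;\|\mathcal X_t-\mathcal X_\star\|_F\qquad\text{for all }t<T.\tag{3}$$

The iterates $\mathcal X_t$ do not depend on how they are factored; see (4) below. For balanced factors, the eigenvalues of the two Gram tensors are the singular values of $\mathcal X_t$. So (3) provides a lower bound proportional to the error, which is what adaptive damping imposes by hand. The bound involves the error of the whole tensor, so it also protects slices in which $\mathcal X_\star$ vanishes.

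### 3.4 Convergence from the Spectral Initialization

Let $\mathcal X_0$ be the top-$r$ t-SVD of $m_0^{-1}\sum_{i\le m_0}y_i\mathcal A_i$, computed from a separate batch of size $m_0$.

**Theorem 3.** *Assume (2) and*
$$mn\ge Crn_3,\qquad 0<\eta\le\frac{c\,m}{nrn_3\Lambda},\qquad m_0\ge Cn\frac{\|\mathcal X_\star\|_F^2}{\sigma_{\min}^2}.$$
*Then with probability at least $1-\delta$,*
$$\|\mathcal X_t-\mathcal X_\star\|\le\tfrac14(1-\eta/500)^t\,\sigma_{\min}\qquad\text{for all }t\le T.$$

With the largest permitted step, spectral error $\epsilon\sigma_{\min}$ takes
$$O\big(ns_r\kappa^2+nrn_3\Lambda\log(1/\epsilon)\big)$$
measurements, each used once. The Frobenius error is at most $\sqrt{2rn_3}$ times the spectral error.

For comparison, Wu (2025) asks in our normalization for an isometry constant of order $1/(\sqrt{s_r}\kappa)$. Gaussian designs achieve this with order $nrn_3\cdot s_r\kappa^2$ measurements, all of which are used at every step. Our number of steps is larger, namely $O(rn_3\Lambda\log(1/\epsilon))$ when $m\asymp n$, but each step handles only $m$ measurements.

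### 3.5 Convergence from an Arbitrary Initialization

Define the relative gap within slices by
$$g=\min_k\ \min_{j<r_k}\big(1-\sigma^{(k)}_{j+1}/\sigma^{(k)}_j\big),$$
with $g=1$ if $r_\star=1$. This quantity places no restriction on how different slices compare. Also define
$$\varrho_t=\eta\sqrt{n/m}\;\|\mathcal X_t-\mathcal X_\star\|_F\,\|\bar X_t^\dagger\| .$$

**Theorem 4.** *Suppose $g>0$. There are constants $C_1,C_2$ for which the following holds. Let*
$$m=\lceil C_1\Lambda\rceil,\qquad \Gamma\ge C_2\,r_\star^7g^{-12}\Lambda^4,\qquad \eta=\frac{m}{\Gamma nrn_3},$$
*and assume $n\ge\Gamma r(1\vee n_{\mathbb R})$. For every nondegenerate initialization, with probability at least $1-\delta$,*
$$\|\mathcal X_t-\mathcal X_\star\|_F\le\frac{C}{\sqrt\delta}\exp\Big(C\log^2(2+\varrho_0)-\frac{\eta t}{\Gamma}\Big)\|\mathcal X_0-\mathcal X_\star\|_F\qquad\text{for all }t\le T.$$

Reducing the error by a factor $\epsilon$ therefore takes
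$$O\Big(\Gamma^2nrn_3\big[\log(1/(\epsilon\delta))+\log^2(2+\varrho_0)\big]\Big)$$
measurements. Neither this count nor the step size involves $\kappa$. For the DFT, the condition on $n$ is implied by $n\ge2\Gamma r$. We have not tried to optimize the exponents in $\Gamma$.

## 4 Proof Sketch

Write $\mathcal E_t=\mathcal X_t-\mathcal X_\star$, $u_t=\|\mathcal E_t\|_F$ and $\tau_t=u_t/\sqrt m$. If $u_t=0$ the iteration is stationary, so we assume $u_t>0$.

When studying one step, we condition on the past, drop the index $t$, and mark the next iterate by $+$. The letters $X,X_\star,E,G$ denote one slice unless stated otherwise. The matrices $P=XX^\dagger$ and $Q=X^\dagger X$ project onto the column and row spaces of $X$, and $P_\perp,Q_\perp$ are their complements.

### 4.1 Why the Update Damps Itself

Put $Z=X-\eta G$. Then (1) reads $L_+=ZR(R^HR)^{-1}$ and $R_+=Z^HL(L^HL)^{-1}$. Multiplying gives
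$$X_+=ZX^\dagger Z=X-\eta(PG+GQ)+\eta^2GX^\dagger G.\tag{4}$$
The last term causes the failures in Theorem 1. It also repels small singular values from zero when the gradient points mostly out of the current subspaces.

**Lemma 1.** *Let $X=U\Sigma V^H$ be a compact SVD of rank $r$. Suppose that, for some $0<\beta<\omega$,*
$$\|U^HGV\|\le\beta,\qquad \sigma_r(P_\perp GV)\wedge\sigma_r(Q_\perp G^HU)\ge\omega .$$
*Then $\sigma_r(X_+)\ge2\eta(\omega-\beta)$.*

*Proof.* Let $s=\beta/\omega$ and $\Omega=(\Sigma^2+\eta^2\omega^2I)^{1/2}$. For every $x$,
$$
\begin{aligned}
\|ZVx\|^2&=\|\Sigma x-\eta U^HGVx\|^2+\eta^2\|P_\perp GVx\|^2\\
&\ge(1-s)\|\Sigma x\|^2+\eta^2(\omega^2-\beta^2/s)\|x\|^2=(1-s)\|\Omega x\|^2 .
\end{aligned}
$$
The same bound holds for $Z^HU$. Now
$$X_+=(ZV\Omega^{-1})(\Omega^2\Sigma^{-1})(Z^HU\Omega^{-1})^H.$$
The outer factors have smallest singular value at least $\sqrt{1-s}$. The middle factor is $\Sigma+\eta^2\omega^2\Sigma^{-1}\succeq2\eta\omega I$. ∎

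For a Gaussian batch, $\omega$ is of order $\tau\sqrt n$, while $\beta$ is of order $\tau(\sqrt r+\sqrt m)$. This explains (2).

Let $K=16\sqrt{n/\underline n}$, and call an iterate *regular* if $\varrho\le K$.

**Lemma 2 (Regularity).** *Under (2), each step satisfies (3) with conditional probability at least $1-e^{-8\Lambda}$. If also $\eta\le cm/(nrn_3)$, then with this probability we have in addition*
$$u_+\le(2+\varrho)u,\qquad \varrho_+\le(K+\varrho)/4 .$$

Theorem 2 follows by a union bound. The lemma also shows that regularity persists, and that it is reached from any starting point.

### 4.2 Proof Outline for the Spectral Initialization

Let $p=4\Lambda$, so that $\|\mathcal E\|\le\|\mathcal E\|_p\le2\|\mathcal E\|$. The next two lemmas assume the hypotheses of Theorem 3.

**Lemma 3 (Local contraction).** *If the iterate is regular and $\|\mathcal E\|\le\sigma_{\min}/4$, then $\mathbb E\|\mathcal E_+\|_p^p\le(1-\eta/500)^p\|\mathcal E\|_p^p$.*

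**Lemma 4 (Initialization).** *With probability at least $1-\delta/3$, the spectral initialization is regular and satisfies $\|\mathcal E_0\|\le\sigma_{\min}/16$.*

*Proof of Theorem 3.* Stop when a hypothesis of Lemma 3 first fails. The stopped process $(1-\eta/500)^{-pt}\|\mathcal E_t\|_p^p$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-2^{-p}$,
$$\|\mathcal E_t\|\le2(1-\eta/500)^t\|\mathcal E_0\|_p\le\tfrac14(1-\eta/500)^t\sigma_{\min}$$
up to and including the stopping time. On this event only a loss of regularity can stop the process. By Lemma 2, that happens by time $T$ with probability at most $Te^{-8\Lambda}$. ∎

### 4.3 Proof Outline for an Arbitrary Initialization

Fix a slice with SVD $X_\star=\sum_{j\le r_k}\sigma_ja_jb_j^H$. For $J\subseteq[r_k]$, let $X_J=\sum_{j\in J}\sigma_ja_jb_j^H$. Put
$$D_k^2=\|PE\|_F^2+\|EQ\|_F^2,\qquad h_k^2=\tau^2(\eta n+\iota_k/n).$$
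The quantity $D_k$ measures descent in this slice, and $h_k$ measures the noise level. Descent can be slow only near some $X_J$.

**Lemma 5 (Error bound).** *For every $X$, we have $\min_J\|X-X_J\|_F\le3D_k/g$.*

Near $X_J\ne X_\star$ we construct a function that grows exponentially. Let $M=36r_\star$ and $\epsilon_0=cg^2/M$. The next two lemmas assume the hypotheses of Theorem 4, which imply (2) and $\eta\le m/n\le\epsilon_0^2$.

**Lemma 6 (Escape function).** *Fix $k$ and $J\subsetneq[r_k]$, and let $\sigma=\|X_J-X_\star\|$. There is a real function $\psi$ of the slice, satisfying $|\psi|\le CM(\sigma^2+\|E\|_F^2)$ everywhere, with the following property. If the iterate is regular and $\|X-X_J\|\vee h_k\le\epsilon_0\sigma$, then for some number $S^2\ge\eta\tau^2$,*
$$|\psi|\le CMS^2,\qquad \mathbb E[\psi_+-\psi]\ge\frac{\eta g^2S^2}{8},\qquad \mathbb E(\psi_+-\psi)^2\le CM^2\eta^2u^2S^2 .$$

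We combine these lemmas through the "improve or localize" principle of Jin et al. (2021). Choose, in this order,
$$t_{\rm ep}=\Big\lceil\frac{CM^2m\Lambda}{\eta g^4}\Big\rceil,\qquad \Theta=\eta t_{\rm ep},\qquad \gamma=\frac{c\,\epsilon_0^2}{r_\star\Theta}.$$
Since $\Theta/\gamma\asymp r_\star^7g^{-12}\Lambda^4$, we may assume $\Gamma\ge C\Theta/\gamma$.

**Lemma 7 (Contraction over an epoch).** *Start from a regular iterate with error $u_0$. Let $\vartheta$ be the first time at which $t=t_{\rm ep}$, or $u_t\notin[u_0/2,2u_0]$, or the iterate is not regular. Then $\mathbb Eu_\vartheta^2\le(1-\gamma)u_0^2$.*

*Proof of Theorem 4.* With probability at least $1-\delta/2$, the conclusions of Lemma 2 hold at all $T$ steps. Then $\varrho_t\le K/3+4^{-t}\varrho_0$, so the iterates are regular from time $t_0=\lceil\log(1+\varrho_0)\rceil$ on. For $t\le t_0$,
$$u_t\le(2+K+\varrho_0)^{t_0}u_0\le\exp\big(C\log^2(2+\varrho_0)\big)u_0 .$$

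From $\vartheta_0=t_0$, run consecutive epochs ending at $\vartheta_1,\vartheta_2,\dots$. Consider $(1-\gamma)^{-j}u_{\vartheta_j}^2$, replaced by zero once regularity fails. By Lemma 7 this is a nonnegative supermartingale, so with probability at least $1-\delta/2$ it never exceeds $2u_{t_0}^2/\delta$.

If $\vartheta_j\le t<\vartheta_{j+1}$, then $u_t\le2u_{\vartheta_j}$ and $j+1\ge(t-t_0)/t_{\rm ep}$. Since $\gamma/(2t_{\rm ep})\ge\eta/\Gamma$, the theorem follows. ∎

## 5 Conclusions

For a nonuniform multi-rank, the preconditioners of ScaledGD are singular at the solution, and no restricted isometry assumption controls the iteration. Small Gaussian batches do control it, because their noise keeps the superfluous singular values above a multiple of the error. Three questions remain.

- *Removing the gap.* Our escape function uses one singular pair of the target, and it does not handle clusters of nearly equal singular values.
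- *Reusing measurements.* Theorem 1 uses specially chosen operators. It leaves open the behavior for a fixed Gaussian design, with or without minibatches.
- *Tensor completion.* Lemma 1 is deterministic, so it applies to any design for which its hypotheses can be checked.

## Appendix A. Technical Lemmas

We use four known facts.

- **(F1)** The singular values of an $N\times j$ standard real or complex Gaussian matrix, $j\le N$, lie within $C\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012).
- **(F2)** For a vector-valued polynomial of bounded degree in Gaussian variables, the $L^q$ norms with $1\le q\le16$ are equivalent up to constants (hypercontractivity; Janson, 1997).
- **(F3)** If $A,B\succeq0$ and $q\ge1$, then $\operatorname{tr}(BAB)^q\le\operatorname{tr}(B^{2q}A^q)$ (Araki–Lieb–Thirring; Bhatia, 1997).
- **(F4)** If $A$ is a fixed matrix, $\mathbb EY=0$ and $p\ge2$, then $(\mathbb E\|A+Y\|_p^p)^{2/p}\le\|A\|_p^2+(p-1)(\mathbb E\|Y\|_p^p)^{2/p}$ (Huang et al., 2022).

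Algorithm 1 is almost surely well defined. Indeed, the Gram determinants of the new factors are polynomials in the entries of the batch, and they are nonzero when the batch vanishes.

**Lemma 8 (Batch gradient).** *The noise $\mathcal N=\mathcal G-\mathcal E$ has mean zero and covariance $\tau^2I+\mathcal E\otimes\mathcal E/m$, which lies between $\tau^2I$ and $2\tau^2I$. In distribution,*
$$\mathcal G=\alpha\mathcal E+\tau\sqrt\theta\,\mathcal W,\qquad \alpha=\theta-\sqrt{\theta/m}\,\langle\mathcal W,\mathcal E/u\rangle,\tag{5}$$
*where $\mathcal W$ is standard Gaussian and $m\theta\sim\chi^2_m$ is independent of $\mathcal W$. Under (2), $\|\bar G\|_{L^q}\le C\tau\sqrt n$ for $q\le m$.*

*Proof.* The covariance follows from Wick's formula. Splitting each $\mathcal A_i$ into its components along and orthogonal to $\mathcal E$ gives (5). For $q\le m$, the $L^q$ norms of $\theta$ and $\alpha$ are bounded. By (F1), $\|\bar W\|_{L^q}\le C(\sqrt n+\sqrt q+\sqrt{\log n_3})$. Finally, $u=\tau\sqrt m\le\tau\sqrt n$. ∎

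**Lemma 9 (One regular step).** *Assume (2), let the iterate be regular, and put $\Delta=X_+-X$. Then*
$$\eta\|X^\dagger\|\le\frac K{\tau\sqrt n},\qquad \eta u\|X^\dagger\|\le K\sqrt{\frac mn},\tag{6}$$
$$\mathbb E\Delta=-\eta(PE+EQ)+\eta^2\big(1+\tfrac1m\big)EX^\dagger E+\iota_k\eta^2\tau^2(X^\dagger)^H .\tag{7}$$
*Moreover, $\|\bar X_+-\bar X\|_{L^q}\le C\eta\tau\sqrt n$ for $q\le m/2$, and*
$$\|\mathbb E\Delta\|_F\le C\eta(D_k+\sqrt r\,h_k),\qquad \mathbb E\|\Delta\|_F^2\le C\eta rh_k^2,\tag{8}$$
$$\mathbb E\|E_+\|_F^2\le\|E\|_F^2-\eta D_k^2+C\eta rh_k^2 .\tag{9}$$

*Proof.* Inequality (6) restates regularity. Formula (7) follows from (4), Lemma 8 and $\mathbb E[WX^\dagger W]=\iota_k(X^\dagger)^H$. The moment bound follows from (4), (6) and Lemma 8. It gives the second part of (8), because $\Delta$ has rank at most $2r$.

Next, $EX^\dagger E=(EQ)X^\dagger(PE)$. So the second term of (7) has Frobenius norm at most $C\eta\sqrt{m/n}\,D_k$, and its inner product with $E$ is at most $C\eta\sqrt{m/n}\,D_k^2$. The third term has Frobenius norm at most $K\eta\sqrt r\,h_k$. Its range lies in that of $P$, so its inner product with $E$ is at most $K\eta\sqrt r\,h_kD_k$.

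This proves the first part of (8). Expanding $\|E+\Delta\|_F^2$ and using $\langle E,PE+EQ\rangle=D_k^2$ proves (9). ∎

## Appendix B. Proof for a Fixed Operator

We prove Theorem 1. Identify the tensors with slices $x_ke_1e_1^T$ with vectors $x\in\mathbb R^3$. Let $\mathscr A^*\mathscr A$ act as a symmetric matrix $\mathsf H$ on this subspace and as the identity on its orthogonal complement. By (4), the subspace is invariant and
$$x_k^+=\big(x_k-\eta[\mathsf H(x-e_1)]_k\big)^2/x_k .$$

**(a)** Let $\mathsf H$ have unit diagonal, $\mathsf H_{12}=\mathsf H_{23}=h=\delta_0/2$ and $\mathsf H_{13}=\lambda\in(0,h]$. The spectral initialization is $(1,h,\lambda)$. Then $x_3^+=((1-\eta)\lambda-\eta h^2)^2/\lambda$, which tends to infinity as $\lambda\to0$.

**(b)** Let $\mathsf H=I+h(e_2e_3^T+e_3e_2^T)$, where $0<h\le\delta_0$ and $\varepsilon:=\eta h/(1-\eta)<1$. For $x=(1,a,b)$ with $a,b>0$, the first coordinate stays equal to $1$, and
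$$a_+=(1-\eta)^2\frac{(a-\varepsilon b)^2}{a},\qquad b_+=(1-\eta)^2\frac{(b-\varepsilon a)^2}{b}.$$
If $b/a=z^2$, then $b_+/a_+=F(z)^2$ with $F(z)=(z^2-\varepsilon)/(z(1-\varepsilon z^2))$. A direct calculation gives
$$\frac{F'(z)(1+z^2)}{1+F(z)^2}=1+\frac{\varepsilon(1-\varepsilon)(1+z^2)^2}{\varepsilon^2+(1-2\varepsilon-\varepsilon^2)z^2+\varepsilon^2z^4}\ge1+\varepsilon(1-\varepsilon).$$
So $F$ uniformly expands the circle $\mathbb R\cup\{\infty\}$ in the coordinate $\arctan z$. The points whose orbit meets $\{0,\infty\}$ are therefore dense. They are also countable.

It follows that the starting points $(a,b)$ for which some $a_t$ or $b_t$ vanishes form a dense, countable union of rays. At the first such time exactly one of the two vanishes, since $\varepsilon<1$. As the starting point approaches such a point from outside these rays, the iterate at time $t+1$ tends to infinity.

Hence, for each $N$, the starting points whose orbit reaches norm greater than $N$ form a dense open subset of the quadrant. By Baire's theorem, a dense set of starting points lies in all these sets and on none of the rays. ∎

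## Appendix C. Proof for Self-damping

We prove Lemma 2 using (5). By (F1) and scalar tail bounds, the following hold outside an event of probability $Ce^{-cm}+Cn_3e^{-cn}\le e^{-8\Lambda}$. First, $\theta\in[\frac12,2]$ and $|\alpha|\le4$. Second, in every slice, $\|W\|\le C\sqrt n$ and
$$\|U^HWV\|\le\tfrac14\sqrt{\underline n},\qquad \sigma_r(P_\perp WV)\wedge\sigma_r(Q_\perp W^HU)\ge\tfrac34\sqrt{\underline n}.$$
Since $\|\alpha E\|\le4\tau\sqrt m$, Lemma 1 applies with
$$\omega-\beta\ge\tau\big(\sqrt{\underline n/8}-8\sqrt m\big)\ge\tau\sqrt{\underline n}/4 .$$
This gives (3), and hence $\varrho_+\le(K/8)\,u_+/u$.

On the same event $\|\bar G\|\le C\tau\sqrt n$. By (4),
$$u_+\le u+C\sqrt{rn_3}\,\eta\tau\sqrt n\,(1+\varrho)\le\big(1+\tfrac2K(1+\varrho)\big)u .$$
The last step uses that $\eta\sqrt{nrn_3/m}\le c\sqrt{m/n}$ is small. Both remaining claims follow. ∎

## Appendix D. Proof for the Spectral Initialization

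### D.1 Proof of Lemma 3

In this proof $X,E,P,Q$ denote the full block diagonal matrices. Since $P_\perp X=0$ and $XQ_\perp=0$,
$$P_\perp EQ_\perp=-P_\perp EX_\star^\dagger EQ_\perp,\qquad\text{so}\qquad\|P_\perp EQ_\perp\|\le\|E\|/4 .$$
Let $(\lambda,a,b)$ be a singular triple of $E$ with $\lambda\ge\|E\|/2$. From $E=PE+P_\perp EQ+P_\perp EQ_\perp$ we get $\lambda\le\|E\|(\|Pa\|+\|Qb\|+\frac14)$. Hence $\|Pa\|^2+\|Qb\|^2\ge1/32$.

The remaining singular values contribute at most $2rn_32^{-p}\|E\|^p\le\frac12\|E\|_p^p$ to $\|E\|_p^p$. Therefore
$$\operatorname{tr}\big(P(EE^H)^{p/2}\big)+\operatorname{tr}\big(Q(E^HE)^{p/2}\big)\ge\|E\|_p^p/64 .$$

The matrix $E-\eta(PE+EQ)$ is the average of $(I-2\eta P)E$ and $E(I-2\eta Q)$. Since $2\eta p\le1$, we have $(I-2\eta P)^p\preceq I-\eta pP$, and likewise for $Q$. Convexity and (F3) now give
$$\|E-\eta(PE+EQ)\|_p^p\le(1-\eta p/128)\|E\|_p^p\le(1-\eta/128)^p\|E\|_p^p .$$

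By (6) and $\tau^2\le2rn_3\|E\|^2/m$, the other two terms of (7) have total Schatten norm at most
$$C\eta\big(\sqrt{m/n}+\sqrt{rn_3/(mn)}\big)\|E\|_p .$$
So $\|\mathbb EE_+\|_p\le(1-\eta/200)\|E\|_p$. By Lemma 9,
$$(p-1)\big(\mathbb E\|E_+-\mathbb EE_+\|_p^p\big)^{2/p}\le C\Lambda\eta^2\tau^2n\le\frac{C\Lambda\eta^2nrn_3}{m}\|E\|^2\le\frac{\eta}{1000}\|E\|_p^2 .$$
Applying (F4) finishes the proof. ∎

### D.2 Proof of Lemma 4

Put $\nu=\|\mathcal X_\star\|_F\sqrt{n/m_0}$. By (5), applied at $\mathcal X=0$ with batch size $m_0$, the tensor being truncated has the law of $\alpha\mathcal X_\star+\nu\sqrt{\theta/n}\,\mathcal W$. The following statements hold with probability at least $1-Cn_3e^{-cn}$.

First, $\theta\in[\frac12,2]$, $|\alpha-1|\le C\sqrt{n/m_0}$ and $\|\mathcal W\|\le C\sqrt n$. So the tensor is within $C\nu$ of $\mathcal X_\star$ in spectral norm. Truncation at most doubles this distance, which gives $\|\mathcal E_0\|\le C\nu\le\sigma_{\min}/16$.

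Second, project each slice off the column space of $X_\star$. What remains is a multiple of an $(n_1-r_k)\times n_2$ Gaussian matrix. By (F1), applied to $r$ of its columns, its $r$-th singular value is at least $c\nu$. Hence $\|\bar X_0^\dagger\|\le C/\nu$.

Since $u_0\le C\sqrt{rn_3}\,\nu$, we conclude that $\varrho_0\le C\eta\sqrt{nrn_3/m}\le K$. ∎

## Appendix E. Proof for an Arbitrary Initialization

We write $\hat A=\begin{pmatrix}0&A\\A^H&0\end{pmatrix}$ for the Hermitian dilation of $A$.

### E.1 Proof of Lemma 5

Let $X'=X-P_\perp EQ_\perp$, so that $\|X'-X_\star\|_F\le D_k$. The two summands of $X'$ have orthogonal column spaces and orthogonal row spaces. Thus $X'$ has an ordered SVD in which the terms indexed by some set $I$ sum to $X$.

Form $X''$ by replacing the singular values of $X'$ with those of $X_\star$, padded with zeros. Mirsky's inequality (Bhatia, 1997) bounds the Euclidean distance between ordered singular values by the Frobenius distance. It gives $\|X''-X'\|_F\le D_k$, and hence $\|X''-X_\star\|_F\le2D_k$.

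Let $J=I\cap[r_k]$. Define $\varphi$ on $\{0,\pm\sigma_1,\dots,\pm\sigma_{r_k}\}$ by $\varphi(\pm\sigma_j)=\pm\sigma_j$ for $j\in J$, and $\varphi=0$ otherwise. The gap assumption makes $\varphi$ Lipschitz with constant $1/g$.

For Hermitian $A,B$ with eigenpairs $(\lambda_i,x_i)$ and $(\mu_j,y_j)$,
$$\|\varphi(A)-\varphi(B)\|_F^2=\sum_{i,j}|\varphi(\lambda_i)-\varphi(\mu_j)|^2|x_i^Hy_j|^2\le g^{-2}\|A-B\|_F^2 .$$
Apply this to $\hat X''$ and $\hat X_\star$. It shows that the part of $X''$ indexed by $I$ is within $2D_k/g$ of $X_J$. That part is also within $D_k$ of $X$. ∎

### E.2 Proof of Lemma 6

Let $i$ be the smallest index outside $J$, so that $\sigma=\sigma_i$. Put $v=(a_i;b_i)/\sqrt2$. Then $\hat X_\star v=\sigma v$ and $\hat X_Jv=0$.

Let $B$ equal $M$ on the eigenspaces of $\hat X_\star$ with eigenvalue in $[0,\sigma]$, and $-1$ on the others. It commutes with $\hat X_J$. Its negative eigenspace has dimension $r_k+i-1<2r_\star$.

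Let $\Pi=P\oplus Q$ be the projection onto the range of $\hat X$. Put $d=\Pi v$ and $y=\hat Xv=\hat Xd$, and define
$$\psi=\sigma v^Hy+y^HBy+\tfrac14g^2\eta\sigma^2\|d\|^2,$$
$$R^2=\sigma^2\|d\|^2+\|y\|^2,\qquad S^2=R^2+\sigma^2\mathbb E\|d_+\|^2+\eta\tau^2 .$$
The two bounds on $|\psi|$ follow from $\|y\|\le\sigma+\|E\|$ and $v^Hy=d^Hy$.

With $w=y_+-y$ and $f=\sigma v+2By$,
$$\psi_+-\psi=\operatorname{Re}f^Hw+w^HBw+\tfrac14g^2\eta\sigma^2\big(\|d_+\|^2-\|d\|^2\big).\tag{10}$$
The hypotheses give $\sigma/2\le\|E\|\le2\sigma$ and $\|y\|\le\epsilon_0\sigma$. We also have $\Pi\hat Ev=y-\sigma d$. Consequently,
$$\sigma\vee S\le Cu,\quad \|f\|\le2\sigma,\quad \|\Pi\hat Ev\|\le2R,\quad \|\Pi f\|\le CMR,\quad \|\Pi\hat Ef\|\le CM\sigma R.\tag{11}$$

**Decomposition of the step.** Let $q=\hat X^\dagger\hat Zv=d-\eta\hat X^\dagger\hat Gv$. By (4), $w=w_0+e$, where
$$w_0=-\eta\Pi\hat Nv,\qquad e=-\eta\Pi\hat Ev-\eta\hat Gq .$$
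Almost surely $\hat Z\hat X^\dagger$ and $\hat X_+=\hat Z\hat X^\dagger\hat Z$ have the same range, of dimension $2r$. Hence $q=\hat X^\dagger\hat Zd_+$.

By (6) and Lemma 8, $\|\hat X^\dagger\hat Z\|_{L^2}\le C$. Cauchy–Schwarz then gives $\mathbb E\|q\|\le CS/\sigma$. Since $q$ is a quadratic polynomial in the batch, (F2) gives the first bound in
$$\|q\|_{L^8}\le CS/\sigma,\qquad \eta\|\hat X^\dagger\hat Ev\|+\eta\tau\|X^\dagger\|_F\le CS/\sigma.\tag{12}$$
The second follows from the first, because $\mathbb Eq=d-\eta\hat X^\dagger\hat Ev$ and, by Lemma 8, $\mathbb E\|q-\mathbb Eq\|^2\ge\eta^2\tau^2\|X^\dagger\|_F^2$. Using $h_k\le\epsilon_0\sigma$ and $\eta\le\epsilon_0^2$, we obtain
$$\|e\|_{L^4}^2\le C\eta^2S^2(1+\tau^2n/\sigma^2)\le C\eta\epsilon_0^2S^2,\qquad \|w_0\|_{L^4}^2\le C\eta^2\tau^2r.\tag{13}$$

**Mean of the linear term.** The first term of (7) contributes to $\mathbb E\operatorname{Re}f^Hw$ exactly
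$$2\eta\operatorname{Re}\big[(\sigma d+By)^H(\sigma d-y)-y^HB\hat Ed\big].\tag{14}$$
Put $y_0=\hat X_Jd$, so that $\|y-y_0\|\le\epsilon_0R$. Take a common eigenvector of $\hat X_J$ and $B$, with eigenvalues $x$ and $b$. We claim that
$$(\sigma+bx)(\sigma-x)\ge\tfrac12g^2(\sigma^2+x^2).$$
There are four cases.

- If $x=0$, the left side equals $\sigma^2$.
- If $0<x\le(1-g)\sigma$, then $b=M$ and the left side is at least $g\sigma^2$.
- If $x>\sigma$, then $b=-1$ and the left side is $(x-\sigma)^2\ge g^2x^2$.
- If $x<0$, then $b=-1$ and the left side is at least $\sigma^2+x^2$.

Replacing $y$ by $y_0$ costs at most $CM\epsilon_0R^2$. So the first product in (14) has real part at least $(g^2/2-CM\epsilon_0)R^2$.

For the second product, use $\hat X_JB(\hat X_J-\hat X_\star)=0$ to write
$$y^HB\hat Ed=y^HB(\hat X-\hat X_J)d+(y-y_0)^HB(\hat X_J-\hat X_\star)d .$$
Its modulus is at most $2M\epsilon_0R^2$.

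By (6) and (11), the other two terms of (7) contribute at most
$$CM\eta R^2\Big(\sqrt{m/n}+\frac{\iota_k\tau}{\sigma\sqrt n}\Big)\le CM\epsilon_0\eta R^2$$
in modulus. Altogether,
$$\mathbb E\operatorname{Re}f^Hw\ge\eta(g^2-CM\epsilon_0)R^2.\tag{15}$$

**Mean of the quadratic term.** Let $\Pi_-$ project onto the negative eigenspace of $B$. Its rank is less than $2r$, so the range of $\Pi$ contains a unit vector $z=(z_1;z_2)$ with $\Pi_-z=0$. We take $z$ real if the slice is real. Then
$$w^HBw\ge\tfrac M2|z^Hw_0|^2-2\|\Pi_-w_0\|^2-(M+2)\|e\|^2 .$$
A Gaussian calculation gives
$$\mathbb E|z^H\hat Wv|^2=\tfrac12+\iota_k(z_1^Ta_i)(z_2^Tb_i)\ge\tfrac12(1-\|d\|^2),$$
since $\|z_1\|\|z_2\|\le\frac12$ and $\|Pa_i\|\|Qb_i\|\le\|d\|^2$. Also, $\mathbb E|x^H\hat Wv|^2\le\|x\|^2$ for every $x$.

The covariance bounds of Lemma 8 and (13) now give
$$
\begin{aligned}
\mathbb E\,w^HBw&\ge\eta^2\tau^2\big(\tfrac M4(1-\|d\|^2)-8r_\star\big)-CM\eta\epsilon_0^2S^2\\
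&\ge\eta^2\tau^2-CM\eta\epsilon_0^2S^2 .
\end{aligned}\tag{16}
$$
Here we used $M=36r_\star$ and $\eta\tau^2\le\epsilon_0^2\sigma^2$.

Substituting (15) and (16) into (10) yields
$$\mathbb E[\psi_+-\psi]\ge\eta(g^2/4-CM\epsilon_0)S^2\ge\eta g^2S^2/8 .$$

**Second moment.** We bound each term of (10) by $CM\eta uS$ in $L^2$.

For the first term, $f^Hw=-\eta(\Pi f)^H\hat Gv-\eta f^H\hat Gq$. By (11) and Lemma 8, the first summand has $L^2$ norm at most $CM\eta uR$. For the second summand, (5) gives
$$f^H\hat Gq=\alpha f^H\hat Eq+\tau\sqrt\theta\,f^H\hat W\big(d-\eta\alpha\hat X^\dagger\hat Ev\big)-\eta\tau^2\theta\,f^H\hat W\hat X^\dagger\hat Wv .$$
Wick's formula gives $\mathbb E|x^HWX^\dagger Wx'|^2\le3\|X^\dagger\|_F^2$ for unit vectors $x,x'$. By Hölder's inequality, (F2), (11) and (12), the three terms have $L^2$ norms at most $C\sigma S$, $C\tau S$ and $C\tau S$. Each of these is at most $CuS$.

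For the second term of (10), (13) gives
$$\|w^HBw\|_{L^2}\le CM(\eta^2\tau^2r+\eta S^2)\le CM\eta uS,$$
because $\eta r^2\le m$ and $\sqrt\eta\,\tau\le S\le Cu$.

The third term has $L^2$ norm at most $\eta\sigma S$, since $\|d\|$ and $\|d_+\|$ are at most $1$. ∎

### E.3 Proof of Lemma 7

Before time $\vartheta$ we have $h_k^2\le\bar h_k^2:=4\tau_0^2(\eta n+\iota_k/n)$. Put
$$\mathcal D_k=\eta\sum_{t<\vartheta}D_{k,t}^2,\qquad \mathcal H_k=\Theta r\bar h_k^2 .$$
The assumptions give $\sum_k\mathcal H_k\le8\Theta u_0^2/\Gamma\le c\gamma u_0^2$. Summing (9) over steps and slices,
$$\mathbb Eu_\vartheta^2\le u_0^2-\sum_k\mathbb E\mathcal D_k+C\sum_k\mathcal H_k .$$
Suppose that the lemma fails. Then
$$\sum_k(\mathbb E\mathcal D_k+\mathcal H_k)\le2\gamma u_0^2.\tag{17}$$
We show that some slice stays near a point $X_J\ne X_\star$ for longer than Lemma 6 allows.

**Localization.** Split the increments of slice $k$ into conditional means and martingale differences. By (8), Cauchy–Schwarz and Doob's inequality,
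$$\mathbb E\max_{t\le\vartheta}\big\|\bar X^{(k)}_t-\bar X^{(k)}_0\big\|_F^2\le C\Theta(\mathbb E\mathcal D_k+\mathcal H_k).\tag{18}$$
If $u_t$ leaves $[u_0/2,2u_0]$, the tensor has moved by at least $u_0/2$. By (17) and (18), this has probability at most $C\Theta\gamma\le0.01$. Since $t_{\rm ep}\le Cn^4n_3$, Lemma 2 shows that regularity fails with probability at most $0.01$.

By (17), some slice $k$ satisfies
$$\mathbb E\mathcal D_k+\mathcal H_k\le2\gamma\xi^2,\qquad\text{where }\xi=\|\bar E_0^{(k)}\|_F>0 .$$
Fix this slice. By Markov's inequality, with probability at least $0.9$,
$$\vartheta=t_{\rm ep},\qquad \mathcal D_k\le C\gamma\xi^2,\qquad \max_{t\le t_{\rm ep}}\|X_t-X_0\|_F\le C\sqrt{\Theta\gamma}\,\xi.\tag{19}$$

On this event, some $t$ has $D_{k,t}^2\le C\gamma\xi^2/\Theta$. Lemma 5 and $\Theta\ge1/g$ then give a set $J$ with $\|X_0-X_J\|_F\le C\sqrt{\Theta\gamma}\,\xi$. This last statement is deterministic, so we fix one such $J$.

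Recall that $\sqrt{\Theta\gamma}$ is a small multiple of $\epsilon_0/\sqrt{r_\star}$. Hence $\|X_J-X_\star\|_F\ge\xi/2$. In particular $J\ne[r_k]$, and $\sigma=\|X_J-X_\star\|$ satisfies
$$\frac{\xi}{2\sqrt{r_\star}}\le\sigma\le2u_0,\qquad \bar h_k^2\le\frac{2\gamma\xi^2}{\Theta}\le\epsilon_0^2\sigma^2 .$$
Let $\vartheta'$ be the minimum of $\vartheta$ and the first time at which $\|X_t-X_J\|>\epsilon_0\sigma$. On the event (19) we have $\vartheta'=t_{\rm ep}$. Therefore
$$\eta\,\mathbb E\vartheta'\ge0.9\,\Theta.\tag{20}$$

**Escape.** Lemma 6 applies at every step before $\vartheta'$. Let $a=CM^2\eta u_0^2/g^2$ with $C$ large, and let $\phi(x)=\operatorname{arcsinh}(x/a)$. Its derivative $\phi'(x)=(x^2+a^2)^{-1/2}$ satisfies $|\phi'(x+s)-\phi'(x)|\le\phi'(x)|s|/a$. Hence, for all real $x$ and $s$,
$$\phi(x+s)\ge\phi(x)+\phi'(x)\Big(s-\frac{s^2}{2a}\Big).$$

Before $\vartheta'$ we have $u\asymp u_0$, so $a\le CM^2mS^2/g^2$. Lemma 6 gives
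$$\mathbb E\phi(\psi_+)-\phi(\psi)\ge\frac{\eta g^2S^2}{16\sqrt{\psi^2+a^2}}\ge\frac{c\,\eta g^4}{M^2m}.$$

By (9), $\mathbb Eu_{\vartheta'}^2\le2u_0^2$. So $|\psi_0|$ and $\mathbb E|\psi_{\vartheta'}|$ are at most $CMu_0^2$. Optional stopping and the concavity of $\phi$ on $[0,\infty)$ yield
$$\frac{c\,g^4}{M^2m}\,\eta\,\mathbb E\vartheta'\le2\phi(CMu_0^2)\le C\log(1/\eta)\le C\Lambda .$$
The constants here do not depend on the constant in the definition of $t_{\rm ep}$. Taking that constant large contradicts (20). ∎
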